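# Learning Graph Influence When the Senders Listen Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning over a weak graph, $S$ sending sub-networks shape the beliefs of the receiving agents and hear nothing in return. Matta, Bordignon, Santos and Sayed showed that recovering the senders' influence from a receiver's limiting belief rates takes at least $S$ hypotheses. We ask what happens when each unobserved sender follows at most $F$ others, with weights of small order $\epsilon$. We assume that the senders' divergences, the scale $\epsilon$ and the lists of those they follow are known, and that every followed receiver is monitored. If the feedback connects all senders to one another, then $F+2$ hypotheses suffice for almost all parameters, *however large $S$ is*. The error is $O(\sqrt\epsilon)$ as $\epsilon\to0$, an order that cannot be improved in general. When senders follow only receivers, and $S_0\ne S-1$ of them follow nobody, the number of hypotheses required is exactly $\min\{S,\max(S_0,F+2)\}$, for data that may be dependent across agents.

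## 1. Introduction and Related Work

In social learning, agents weigh $H$ competing hypotheses by combining private observations with the beliefs of their neighbors [3], [4]. Over a *weak graph*, information travels in one direction only, from $S$ sending sub-networks to the remaining agents, whose opinions end up being dictated by the senders [5], [6].

Matta, Bordignon, Santos and Sayed [1], [2] posed the inverse problem of Topology Learning (TL): determine how much each sender influences a receiver, without observing the senders. Using the limiting decay rates of the receiver's beliefs, they found that $H\ge S$ is necessary, and that it is sufficient for almost all statistical models. A similar requirement appears in the sensing of DeGroot networks, where the identifiability analysis of [7] takes at least as many discussions as there are stubborn agents. Later methods for social learning recover individual links from the beliefs of *all* agents [8], [9]. A hidden layer is treated in [10], for a different dynamics with noiseless observations.

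The motivating example in [1] is a celebrity who has a huge audience and follows only a few people. The weak-graph model replaces these few by none. This looks like a harmless idealization, but the limiting rates are very sensitive to it. Once the feedback connects the senders, all agents share the same rates, no matter how faint the feedback is. What, then, can be learned about influence when the senders listen back?

We show that faint feedback can make the problem *easier*. Feedback of order $\epsilon$ causes each sender to drift slowly, over about $1/\epsilon$ iterations. Senders that were indistinguishable while standing still are told apart by their motion. For almost all parameters, and provided that the followed receivers are monitored, the number of hypotheses is then governed by how many others a sender follows. Only the senders that follow nobody still cost one hypothesis each. The result of [1] is recovered when no sender follows anybody.

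We borrow several classical tools. The reduction to a slow chain is the aggregation of Simon and Ando [11]. Testing identifiability through similarity transformations goes back to Glover and Willems [13]. Dimension counts for generic experiments are used by Sontag [14], where the number of experiments grows with the total number of unknowns. In our problem the number of unknowns grows with $S$, while the bound $F+2$ does not.

## 2. Background and Problem Setting

Let $H,S\ge2$. Starting from fixed positive beliefs, agent $k$ observes $\boldsymbol\xi_{k,i}$ at time $i$ and computes

$$
\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}},
$$

where $A=[a_{\ell k}]$ is left-stochastic. Define vectors $\boldsymbol\lambda_{k,i},\boldsymbol z_{k,i}\in\mathbb R^{H-1}$ with entries

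$$
\boldsymbol\lambda_{k,i}(\theta)=\log\frac{\boldsymbol\psi_{k,i}(\theta)}{\boldsymbol\psi_{k,i}(H)},\qquad
\boldsymbol z_{k,i}(\theta)=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta)}{L_k(\boldsymbol\xi_{k,i}|H)}.
$$

Collecting them as columns gives

$$
\boldsymbol\Lambda_i=\boldsymbol\Lambda_{i-1}A+\boldsymbol Z_i,\qquad i\ge2. \tag{1}
$$

The matrix $\boldsymbol\Lambda_1-\boldsymbol Z_1$ is deterministic, and it is zero for uniform initial beliefs.

**Assumption 1** (Data). The data are i.i.d. over time and may be dependent across agents. Each $\boldsymbol z_{k,i}$ has finite variance. All agents in the $s$-th sending sub-network have the same mean $p_s=\mathbb E\boldsymbol z_{k,i}$. □

In terms of the KL divergences $d_{\theta s}$ of [1], we have $p_s(\theta)=d_{Hs}-d_{\theta s}$. Put

$$
P=[p_1,\dots,p_S],\qquad C=\begin{bmatrix}\mathbb 1^\top\\P\end{bmatrix}\in\mathbb R^{H\times S}.
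$$

A weak graph has a combination matrix of the form

$$
A=\begin{bmatrix}A_{\mathcal S}&A_{\mathcal{SR}}\\0&A_{\mathcal R}\end{bmatrix}.
$$

Here $A_{\mathcal R}$ has spectral radius less than one, and $A_{\mathcal S}$ is block diagonal with one primitive block per sending sub-network. We call each such sub-network a *sender*. The powers $A^i$ converge geometrically to a product $UV$ [5]. The $S$ columns of $U$ are the senders' Perron vectors, padded with zeros. Column $x_j$ of $V$ is the unit vector $e_s$ if agent $j$ belongs to sender $s$. For a receiver $k$, the column $x_k$ is the vector of *global weights* that [1] seeks to estimate, and $\boldsymbol\lambda_{k,i}/i\to Px_k$.

We observe a nonempty set $\mathcal M$ of receivers, called *monitors*, and want to estimate $X=[x_k]_{k\in\mathcal M}$. As in [1], the entries of $X$ are assumed positive.

**Assumption 2** (Faint Feedback). The agents run (1) with $A_\epsilon=A+\epsilon\Delta$ in place of $A$. The matrix $A_\epsilon$ is left-stochastic for small $\epsilon>0$, and the columns of $\Delta$ indexed by receivers are zero. Every receiver to which a sending agent gives positive weight is a monitor. □

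The attention paid by sender $s$ to an outside agent $j$ is $w_{js}=[\Delta U]_{js}\ge0$. Attention paid to the agents of another sender $r$ is summed into one weight $w_{rs}$, and we write $x_r=e_r$. Sender $s$ *follows* the set $\mathcal F_s=\{j:w_{js}>0\}$, which consists of monitors and other senders. It is *deaf* if $\mathcal F_s$ is empty, and *listening* otherwise. We call $(\mathcal F_s)_s$ the *pattern*, and set

$$
F=\max_s|\mathcal F_s|,\qquad S_0=\text{number of deaf senders},\qquad \gamma_s=\sum_jw_{js}.
$$

The observer knows $P$, the pattern, the scale $\epsilon$, and an upper bound $\bar w$ on the weights. The matrices $A$ and $\Delta$, the network size and the receivers' models are unknown. The parameter $\phi=(X,w)$ ranges over the compact set $\Phi$ on which $X$ is left-stochastic and $0\le w_{js}\le\bar w$ for $j\in\mathcal F_s$.

We say that TL is *feasible* if, for almost every $P$, there are estimators $\widehat{\boldsymbol X}_\epsilon$ based on the monitors' entire belief streams with the following property. For almost every $\phi$, and every network and data law having these parameters, $\widehat{\boldsymbol X}_\epsilon\to X$ in probability as $\epsilon\to0$. "Almost every" refers to Lebesgue measure, as in the diversity model of [1].

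## 3. Topology Learning under Feedback

Define the $S\times S$ Markov generator $Q$ by

$$
Qe_s=\sum_{j\in\mathcal F_s}w_{js}(x_j-e_s). \tag{2}
$$

We can write $Q=XW+G$, where $W$ holds the weights given to monitors. The matrix $G$ has off-diagonal entries $w_{rs}$ and diagonal entries $-\gamma_s$.

**Lemma 1 (Slow Evolution of the Beliefs).** Under Assumptions 1 and 2, uniformly over $t\in(0,1]$ and $k\in\mathcal M$,

$$
\mathbb E\Big\|\epsilon\boldsymbol\lambda_{k,\lceil t/\epsilon\rceil}-\int_0^tPe^{uQ}x_k\,du\Big\|^2=O(\epsilon). \qquad\blacksquare
$$

Without feedback, a monitor displays the single point $Px_k$. With feedback, it displays a curve that starts at this point. We therefore fit the curve over the first $\lceil1/\epsilon\rceil$ iterations:

$$
\widehat{\boldsymbol\phi}_\epsilon\in\arg\min_{\phi\in\Phi}\ \sum_{k\in\mathcal M}\int_0^1\Big\|\epsilon\boldsymbol\lambda_{k,\lceil t/\epsilon\rceil}-\int_0^tPe^{uQ}x_k\,du\Big\|^2dt. \tag{3}
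$$

The curves are encoded by the polynomial map $\Psi(\phi)=(PQ^nX)_{0\le n<2S}$. We call $\phi$ *identifiable* if no other point of $\Phi$ has the same image.

**Lemma 2 (From Identifiability to Estimation).** Fix $P$. Suppose that $\operatorname{rank}C=S$, or that almost every $\phi$ is identifiable. Then, under Assumptions 1 and 2 and for almost every $\phi$, the estimator (3) satisfies

$$
\mathbb E\|\widehat{\boldsymbol X}_\epsilon-X\|^2=O(\epsilon). \qquad\blacksquare \tag{4}
$$

Both lemmas are proved in Appendix A. The implied constants depend on the network and on the data law, and we do not claim that they are uniform in $S$.

### 3.1. Feedback from the Audience

We first consider senders that follow members of their audience. Here the required number of hypotheses can be determined exactly.

**Theorem 1 (Topology Learning under Audience Feedback).** Let Assumptions 1 and 2 hold, with $\mathcal F_s\subseteq\mathcal M$ for all $s$. If

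$$
H\ \ge\ \min\{S,\ \max(S_0,\,F+2)\}, \tag{5}
$$

then TL is feasible, and (4) holds for almost every $(\phi,P)$. If (5) fails and $S_0\ne S-1$, then TL is not feasible. ■

The two directions are proved in Appendices C and D. When all senders are deaf, (5) is the condition $H\ge S$ of [1]. When each sender follows one monitor, *three* hypotheses suffice for any number of senders.

For $S_0=0$ and $F+2\le H<S$, the problem is thus discontinuous. The error tends to zero as the feedback fades, although learning is impossible when the feedback is absent. The price of fainter feedback is a longer observation time.

The converse uses Gaussian data with noise common to all agents, which Assumption 1 allows. It produces networks with different influences and *identical* monitored streams. We make no claim of necessity for data known to be independent across agents.

### 3.2. Feedback among the Senders

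Celebrities also follow one another. Both ends of such a link are hidden, so the senders can no longer be identified one at a time. Nevertheless, the same number of hypotheses suffices.

**Theorem 2 (Topology Learning under General Feedback).** Let Assumptions 1 and 2 hold, with any pattern for which $Q$ is irreducible. If $H\ge\min\{S,F+2\}$, then TL is feasible, and (4) holds for almost every $(\phi,P)$. ■

The proof is in Appendix E. If the senders follow only one another, along a strongly connected graph, then a *single* monitor is enough. This is the observation model of [1]. By Theorem 1, no smaller bound in terms of $S$ and $F$ holds for all patterns.

The estimator (3) stops observing after about $1/\epsilon$ iterations. The next result, proved in Appendix F, shows that observing forever need not improve the order of the error.

**Theorem 3 (Limit on Accuracy).** Suppose that there is one monitor, that no sender follows it, and that $Q$ is irreducible. Fix any $H$, $P$, $w$ and positive probability vector $x$. For small $\epsilon$ there are two networks with the same Gaussian data and the same feedback $w$, whose influence vectors are $x$ and $x+\sqrt\epsilon(e_1-e_2)$, with the following property. Every estimator based on the infinite stream has, on one of the two networks, Euclidean error at least $\sqrt{\epsilon/2}$ with probability at least $c$. The constant $c>0$ depends on neither $\epsilon$ nor the estimator. ■

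## 4. Illustrative Example

Suppose that every sender follows the same monitor, whose influence vector is $x$. Then $F=1$ and $Q=x\gamma^\top-\operatorname{diag}(\gamma)$. The Laplace transform of the observed curve gives

$$
R(z)\triangleq zP(zI-Q)^{-1}x=\frac{\sum_sx_sp_s/(z+\gamma_s)}{\sum_sx_s/(z+\gamma_s)}.
$$

The datum used in [1] is $R(\infty)=Px$. The function $R$ is a barycentric rational interpolant [16], and for distinct rates it satisfies $R(-\gamma_s)=p_s$.

For $H=3$, it traces a plane curve through all the known points $p_s$. Generically it meets each of them only once, which reveals $\gamma_s$. If $q$ is the monic denominator of $R$, the influences are then

$$
x_s=\frac{q(-\gamma_s)}{\prod_{r\ne s}(\gamma_r-\gamma_s)}.
$$

For $H=2$, the function $R$ is scalar and can take the value $p_s$ more than once. With $P=[5,\,9,\,-5]$, the two choices

$$
x=\tfrac1{32}(9,5,18),\ \ \gamma=(1,17,25)\qquad\text{and}\qquad x=\tfrac1{28}(7,5,16),\ \ \gamma=(16,4,25)
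$$

both give

$$
R(z)=\frac{45(z+13)}{(z+7)(z+19)}.
$$

This discrete ambiguity explains why $F+1$ hypotheses fall short.

## 5. Conclusion

This work examined topology learning when the hidden senders pay a small amount of attention to others, and the receivers they follow are monitored. Feedback that connects the senders removes all differences between the agents' limiting rates, but it creates a slow transient from which influence can be estimated. For almost all parameters, $F+2$ hypotheses then give an error of order $\sqrt\epsilon$. Under audience feedback, and unless exactly one sender listens, the exact requirement is (5). It depends on two features of the network: *how many senders are deaf*, and *how many agents a listening sender follows*. The exact threshold for each individual pattern with links between senders remains open.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* We have $VA=V$, $(\mathbb E\boldsymbol Z_i)U=P$, and $(I-UV)A^i=A^i-UV=O(\beta^i)$ for some $\beta\in(0,1)$. The columns of $\Delta$ sum to zero, so $V\Delta U=Q$. Multiplying the identity

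$$
A_\epsilon^i=A^i+\epsilon\sum_{n<i}A^{i-1-n}\Delta A_\epsilon^n
$$

by $I-UV$ gives $(I-UV)A_\epsilon^i=O(\beta^i+\epsilon)$. Moreover,

$$
VA_\epsilon^{i+1}=(I+\epsilon Q)VA_\epsilon^i+\epsilon V\Delta(I-UV)A_\epsilon^i.
$$

The matrix $I+\epsilon Q$ is stochastic, so over $\lceil1/\epsilon\rceil$ steps the last terms contribute $O(\epsilon)$ in total. In this range we also have $(I+\epsilon Q)^i=e^{\epsilon iQ}+O(\epsilon)$. Therefore

$$
A_\epsilon^i=Ue^{\epsilon iQ}V+O(\beta^i+\epsilon).
$$

By (1), $\boldsymbol\Lambda_i=\sum_{n<i}\boldsymbol Z_{i-n}A_\epsilon^n+O(1)$. Hence the mean of $\epsilon\boldsymbol\lambda_{k,\lceil t/\epsilon\rceil}$ is within $O(\epsilon)$ of the stated integral. The summands are independent and have bounded variance, so its variance is $O(\epsilon)$. ■

*Lemma 2.* Let $g$ be an entry of the difference between the integrated curves of $\phi'$ and $\phi$. Then $g(0)=0$. By the Cayley–Hamilton theorem, $\dot g$ solves a monic linear differential equation of order $2S$, with constant coefficients in a compact set. Its initial data are entries of $\Psi(\phi')-\Psi(\phi)$. By compactness, $\|g\|_{L^2[0,1]}$ is at least a fixed positive multiple of the norm of these data. Lemma 1, the definition (3) and the triangle inequality now give

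$$
\mathbb E\|\Psi(\widehat{\boldsymbol\phi}_\epsilon)-\Psi(\phi)\|^2=O(\epsilon).
$$

If $\operatorname{rank}C=S$, the term $n=0$ of $\Psi$ already yields (4).

Suppose instead that almost every $\phi$ is identifiable. The Jacobian of $\Psi$ attains its maximal rank almost everywhere. This rank is $\dim\Phi$, since otherwise the constant rank theorem would give an open set of non-identifiable points. At an identifiable point with injective Jacobian,

$$
\|\phi'-\phi\|\le c_\phi\|\Psi(\phi')-\Psi(\phi)\|\qquad\text{for all }\phi'\in\Phi.
$$

This holds near $\phi$ by Taylor's theorem, and away from $\phi$ by compactness. Thus (4) follows. ■

The differential equation also shows that $\Psi(\phi')=\Psi(\phi)$ implies $PQ'^nX'=PQ^nX$ for all $n$. The same then holds with $C$ in place of $P$, since $\mathbb 1^\top Q=0$ and $\mathbb 1^\top X=\mathbb 1^\top$.

## Appendix B. Three Tools

**(T1) State-space isomorphism [12].** A triple $(Q,B,C)$ is *minimal* if no complex left eigenvector of $Q$ annihilates $B$, and $C$ annihilates no right eigenvector. In that case the columns of $B,QB,\dots,Q^{S-1}B$ span $\mathbb R^S$. If a triple $(Q',B',C)$ of the same size has $CQ'^nB'=CQ^nB$ for all $n$, there is a unique invertible $T$ with

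$$
QT=TQ',\qquad TB'=B,\qquad CT=C.
$$

It is determined by the equations $CQ^nT=CQ'^n$, so it depends smoothly on $Q'$.

**(T2) Simple spectrum, cf. [15].** If the leading principal minors of order less than $n$ of an $n\times n$ matrix are nonzero, then almost every rescaling of its columns has simple eigenvalues.

To see this, scale the last column by zero. By induction, the leading block can be given simple eigenvalues, and these are nonzero. The discriminant is therefore a nonzero polynomial in the scales.

We apply (T2) with the scales $\gamma_s$, keeping $X$ and the proportions $w_{js}/\gamma_s$ fixed. Recall that a principal submatrix of a Markov generator is nonsingular if the chain can leave its index set from every state in that set.

**(T3) Generic projection.** Let $\mathcal V\subset\mathbb R^S$ be semialgebraic of dimension at most $F$, and let $h>F$. For almost every $P\in\mathbb R^{h\times S}$, no $v\in\mathcal V\setminus\{e_s\}$ satisfies $Pv=Pe_s$.

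Indeed, each such $v$ imposes $h$ independent linear conditions on $P$. The offending pairs $(v,P)$ thus form a set of dimension at most $F+hS-h<hS$. For semialgebraic dimension, see [17].

## Appendix C. Sufficiency in Theorem 1

If $H\ge S$, then $\operatorname{rank}C=S$ for almost every $P$, and Lemma 2 applies. Assume therefore that $S>H\ge\max(S_0,F+2)$. Here $Q=XW-\Gamma$, with $\Gamma=\operatorname{diag}(\gamma_s)$. Write $w_s$ for the $s$-th column of $W$, and fix $X>0$.

*Minimality.* If $S_0=0$, then $Q$ is irreducible. If $S_0>0$, the deaf columns of $Q$ are zero, and every listening state jumps to a deaf state at a positive rate. Apply (T2) to the listening block. For almost every $w$, the listening senders have distinct rates $\gamma_s$, and all eigenvalues of $Q$ are simple, except for zero when $S_0\ge2$. In that case $\ker Q$ is spanned by the unit vectors of the deaf senders.

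Let $B$ consist of the columns of $X$ and the unit vectors of the deaf senders. A left eigenvector of $Q$ that annihilates $B$ is an eigenvector of $\Gamma$ supported on the listening senders. It is then a multiple of some $e_s$, which contradicts $X>0$. For almost every $P$, the matrix $C$ annihilates no eigenvector of a simple eigenvalue. Since $H\ge S_0$, it is also injective on $\ker Q$. Thus $(Q,B,C)$ is minimal.

*Uniqueness.* Let $\phi'\in\Phi$ satisfy $\Psi(\phi')=\Psi(\phi)$. The deaf columns of $Q'$ are also zero, so (T1) applies. It gives $T$ with $TX'=X$, $CT=C$, and $Te_a=e_a$ for every deaf $a$. For a listening sender $s$, put $v=Te_s$. Column $s$ of $QT=TQ'$ reads

$$
(Q+\gamma_s'I)v=Xw_s',\qquad\text{and also}\qquad \mathbb 1^\top v=1,\quad Pv=Pe_s. \tag{6}
$$

We have $\dim\ker(Q+\gamma_s'I)\le1$. Otherwise $\gamma_s'=0$ and $S_0\ge2$. Then $w_s'=0$, and $v$ would lie in the span of the deaf columns of $T$, contradicting invertibility.

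Let $\mathcal V$ be the set of vectors $v$ with $\mathbb 1^\top v=1$ such that $(Q+\gamma I)v$ is a combination of at most $F$ columns of $X$, for some real $\gamma$ with $\dim\ker(Q+\gamma I)\le1$. Each $\gamma$ for which $Q+\gamma I$ is invertible contributes a set of dimension at most $F-1$. Each of the finitely many other values contributes a set of dimension at most $F$. Hence $\dim\mathcal V\le F$.

The set $\mathcal V$ does not depend on $P$, and $P$ has $H-1>F$ rows. By (T3) and (6), for almost every $P$ we get $Te_s=e_s$ for all $s$. Thus $X'=X$ and $Q'=Q$.

Since $F<S$, for almost every $X$ the vectors $x_j-e_s$, $j\in\mathcal F_s$, are independent for each $s$. Then (2) gives $w'=w$. Fubini's theorem and Lemma 2 complete the proof. ■

## Appendix D. Necessity in Theorem 1

*The test networks.* Let each sender be a single agent, and let the receivers be exactly the monitors. Take

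$$
A_\epsilon=\begin{bmatrix}I-\epsilon\Gamma&A_{\mathcal{SR}}\\ \epsilon W&A_{\mathcal R}\end{bmatrix},\qquad A_{\mathcal{SR}}=X(I-A_{\mathcal R}),
$$

with $A_{\mathcal R}$ and $A_{\mathcal{SR}}$ entrywise positive. This bounded family has coordinates $\chi=(X,A_{\mathcal R},w)$. Every positive $X$ occurs, with $A_{\mathcal R}$ small.

Use uniform initial beliefs and Gaussian likelihoods on $\mathbb R^{H-1}$ with identity covariance. Their means are $e_\theta$ for $\theta<H$ and $0$ for $\theta=H$, so that $\boldsymbol z=\boldsymbol\xi-\frac12\mathbb 1$. Choose the data so that

$$
\boldsymbol Z_i=[P\ \ 0]+\boldsymbol n_i\mathbb 1^\top, \tag{7}
$$

where the $\boldsymbol n_i$ are independent standard Gaussian vectors.

*Reduction.* For every $P$ in a nonempty open set, we will construct maps $\sigma_\epsilon$ on an open set of test networks with three properties:

1. The map $\sigma_\epsilon(\chi)$ is smooth in $(\chi,\epsilon)$, including at $\epsilon=0$.
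2. The map $\sigma_0$ is a local diffeomorphism that changes $X$.
3. For small $\epsilon>0$, the networks $\chi$ and $\sigma_\epsilon(\chi)$ produce identical monitored streams.

This suffices. On a small ball and for small $\epsilon$, the maps $\sigma_\epsilon$ are injective, have Jacobians bounded away from zero, and move $X$ by at least some $2c>0$. Let $r_\epsilon(\chi)$ be the probability that a given estimator errs by at least $c$. Then $r_\epsilon(\chi)+r_\epsilon(\sigma_\epsilon(\chi))\ge1$. Integrating over the ball shows that the integral of $r_\epsilon$ over the family stays bounded away from zero. Feasibility would make it tend to zero, by dominated convergence.

If (5) fails, one of the following two cases holds.

**Case 1: $H<S_0$.** Choose a small nonzero $n\in\ker C$ supported on the deaf senders, and let $\sigma_\epsilon$ add $n$ to one column of $A_{\mathcal{SR}}$. This changes $X$. A deaf sender $a$ has log-belief vector $ip_a+\sum_{m\le i}\boldsymbol n_m$. The combination of these vectors with coefficients $n$ is zero, so all streams are unchanged.

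**Case 2: $H<S$ and $H\le F+1$.** Choose a sender $s$ and a set $J\subseteq\mathcal F_s$ with $|J|=H-1$. Since $S_0\ne S-1$, another sender $b$ follows some monitor $k$. Write $\gamma=\gamma_s$.

*Step 1: replacing one sender.* Change the weights of $s$ on $J$, obtaining a column $w_s'$ with sum $\gamma'>0$. Solve

$$
(\gamma'I-\Gamma)v+A_{\mathcal{SR}}u=0,\qquad
Wv-w_s'=\big((1-\epsilon\gamma')I-A_{\mathcal R}\big)u. \tag{8}
$$

At $\epsilon=0$, eliminating $u$ gives $(Q+\gamma'I)v=Xw_s'$. If $Q+\gamma'I$ is invertible, (8) therefore has a unique solution for small $\epsilon$, smooth in all parameters.

With $\bar v=(v,\epsilon u)$, the equations give

$$
A_\epsilon\bar v=(1-\epsilon\gamma')\bar v+\epsilon(0,w_s').
$$

Summing entries shows that $\mathbb 1^\top\bar v=1$. Let $\bar T$ be the identity matrix with column $s$ replaced by $\bar v$, and put $A_\epsilon'=\bar T^{-1}A_\epsilon\bar T$. Its $s$-th column is that of a sender with feedback $w_s'$, and its other sender columns are unchanged. Its receiver columns sum to one, and they are positive when $\bar T$ is close to $I$. It is then another test network.

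Suppose that

$$
Pv=Pe_s. \tag{9}
$$

Then $\boldsymbol Z_i\bar T=\boldsymbol Z_i$ by (7), so the new network has log-beliefs $\boldsymbol\Lambda_i\bar T$. In particular, its monitored streams are unchanged.

*Step 2: a base point at $\epsilon=0$.* We temporarily allow some weights in the pattern to vanish. Since $H<S$, we can choose $X>0$ so that

$$
\mathcal U=\operatorname{span}\{e_s,\ x_j:j\in J\}
$$

has dimension $H$ and does not contain $x_k-e_b$. Give $s$ positive weights on $J$, below $\bar w$. Take $w_{kb}>0$ small, and set all other weights to zero. The matrix $Q+\gamma I$ is invertible, because at $w_{kb}=0$ its eigenvalues are $\gamma$ and $[Xw_s]_s>0$.

We claim that $y=(Q+\gamma I)^{-1}e_s$ is not in $\mathcal U$. We have

$$
\gamma y=e_s-y_sQe_s-y_bQe_b,\qquad Qe_s\in\mathcal U,\quad Qe_b\notin\mathcal U.
$$

If $y\in\mathcal U$, then $y_b=0$. Entry $b$ of the equation now gives $y_s=0$, since $Q_{bs}>0$. Entry $s$ then reads $0=1$. This proves the claim.

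Take $w_s'=tw_s$, with $t\ne1$ close to $1$. Since $Xw_s=(Q+\gamma I)e_s$,

$$
v=t\big[e_s+(1-t)\gamma(Q+t\gamma I)^{-1}e_s\big].
$$

Thus $v$ is close to $e_s$, and the vectors $v$, $e_s$ and $x_j$, $j\in J$, are independent.

*Step 3: choice of $P$.* Put $n=v-e_s$, and consider the $(H-1)$-dimensional spaces

$$
\mathcal U_1=(Q+\gamma'I)^{-1}\operatorname{span}_{j\in J}\{x_j-v\},\qquad
\mathcal U_2=(Q+\gamma I)^{-1}\operatorname{span}_{j\in J}\{x_j-e_s\}.
$$

Neither contains $n$. This follows from the independence just proved and the identities

$$
\begin{aligned}
(Q+\gamma'I)n&=X(w_s'-w_s)-(\gamma'-\gamma)e_s,\\
(Q+\gamma I)n&=X(w_s'-w_s)-(\gamma'-\gamma)v.
\end{aligned}
$$

We can therefore choose $P$ with $Pn=0$ that is bijective on both $\mathcal U_1$ and $\mathcal U_2$.

Now (9) holds at the base point. The derivatives of $v$ with respect to the $H-1$ new weights are $(Q+\gamma'I)^{-1}(x_j-v)$, and they span $\mathcal U_1$. By the implicit function theorem, (9) determines the new weights smoothly for all nearby $(\chi,\epsilon,P)$. This defines $\sigma_\epsilon$ and gives properties 1 and 3.

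*Step 4: invertibility.* At $\epsilon=0$, let $T$ be the sender block of $\bar T$. Then $X'=T^{-1}X$, $Q'=T^{-1}QT$ and $PT=P$. We have $X'\ne X$, since $(T-I)X=ne_s^\top X\ne0$.

Applying Step 1 to $\sigma_0(\chi)$, with the old weights as the new ones, gives the matrix $T^{-1}$ and returns $\chi$. The derivatives in this reverse construction span $T^{-1}\mathcal U_2$, on which $P$ is bijective. A second use of the implicit function theorem gives a smooth local inverse of $\sigma_0$. Property 2 follows, and it persists for nearby $(\chi,P)$.

Finally, $\sigma_\epsilon$ changes no feedback weight other than those of $s$ on $J$. We may thus restrict it to the nonempty open set where all weights in the pattern are positive. ■

## Appendix E. Proof of Theorem 2

By Lemma 2, we may assume that $S>H\ge F+2$, and it suffices to prove identifiability for almost every $(\phi,P)$. Let $P_0$ consist of the first $F$ rows of $P$, and define $C_0$ and $\Psi_0$ accordingly. We show that $P_0$ leaves finitely many candidates, and that one more row selects the right one.

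*Step 1: minimality.* Irreducibility implies that the proper principal submatrices of $Q$ and $G$ are nonsingular. By (T2), both matrices have simple eigenvalues for almost every $\phi$. A left eigenvector of $Q=XW+G$ that annihilates $X$ is a left eigenvector of $G$. Since $G$ does not depend on $X$, no such vector exists for almost every $X$. Hence $(Q,X,C_0)$ is minimal for almost every $(\phi,P_0)$.

*Step 2: the linearized problem.* Consider a smooth curve through such a $\phi$ along which $\Psi_0$ is constant. By (T1), along the curve we have $TX'=X$, $C_0T=C_0$ and $QT-TG'=XW'$. Differentiate at $\phi$, where $T=I$, and write $N=\dot T$. We obtain $\dot X=-NX$ and

$$
C_0N=0,\qquad (QN-NG)e_s=\sum_{j\in\mathcal F_s}\dot w_{js}(x_j-e_s)\quad\text{for all }s. \tag{10}
$$

We claim that for almost every $(\phi,P_0)$, the only solution $(N,\dot w)$ of (10) is zero. The coefficients of this linear system are polynomial in $(\phi,P_0)$. It is therefore enough to prove the claim at one point, even a point where some weights vanish.

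*Step 3: specialization to a forest.* Choose $X$ so that, for each $s$, the vectors $x_j-e_s$, $j\in\mathcal F_s$, are independent. Let $E_s$ be their span.

If some sender follows a monitor, irreducibility implies that every sender is joined to a monitor by a chain of follow links. Let its *parent* be the next element of a shortest such chain. If no sender follows a monitor, choose a root sender and use shortest chains to the root, which has no parent. Let each sender give a generic weight $\gamma_s>0$ to its parent, and set all other weights to zero. The root, if there is one, has $\gamma_s=0$. Define

$$
\mathcal K_s=\{n:\ \mathbb 1^\top n=0,\ (Q+\gamma_sI)n\in E_s\}.
$$

We show that $\dim\mathcal K_s\le\dim E_s\le F$.

If $s$ is the root, then $\ker Q=\mathbb Re_s$. Thus $Q$ is injective on $\mathbb 1^\perp$, which gives the bound.

For any other $s$, suppose that a vector $l$ annihilates both $E_s$ and the range of $Q+\gamma_sI$. Since $Qe_s\in E_s$, we get $\gamma_sl_s=0$. If $l\ne0$, then $-\gamma_s$ is an eigenvalue of $Q$ with row and column $s$ removed. That submatrix does not depend on $\gamma_s$, so generic rates exclude this. Consequently $Q+\gamma_sI$ maps onto $\mathbb R^S/E_s$, and the preimage of $E_s$ has dimension $\dim E_s$. The bound follows.

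Choose $P_0$ injective on every $\mathcal K_s$. Let $n_s=Ne_s$, and process each sender after its parent. Equation (10) says that

$$
(Q+\gamma_sI)n_s-\gamma_sn_{\mathrm{parent}(s)}\in E_s,
$$

where the second term is absent if $s$ is the root or its parent is a monitor. Otherwise that term is zero by induction. Hence $n_s\in\mathcal K_s\cap\ker P_0=\{0\}$. Thus $N=0$, and then $\dot w=0$. This proves the claim.

*Step 4: finitely many candidates.* By Steps 1–3 and the constant rank theorem, for almost every $P_0$ the Jacobian of $\Psi_0$ is injective outside a proper algebraic subset $\Sigma$ of the affine hull of $\Phi$. The semialgebraic set $\Psi_0(\Sigma)$ has dimension less than $\dim\Phi$. So does its preimage, because $\Psi_0$ is locally an embedding outside $\Sigma$. For almost every $\phi$, all points of the fiber through $\phi$ are therefore isolated. The fiber is an algebraic set, so it is finite.

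*Step 5: one more hypothesis.* Take such a $\phi$, with $(Q,X,C_0)$ minimal and with $X$ as in Step 3. Let $\phi'\ne\phi$ lie in its fiber. Then $Q'^nX'\ne Q^nX$ for some $n\le S$. Otherwise we would have $X'=X$, then $Q'=Q$ by the spanning property in (T1), and then $w'=w$ by (2).

Almost every choice of row $F+1$ of $P$ detects each of these finitely many nonzero differences. Hence $\phi$ is identifiable. ■

## Appendix F. Proof of Theorem 3

Take single-agent senders with combination matrix $I+\epsilon Q$. Let the monitor $k$ be the only receiver, and let it listen directly to the senders with weights $x$. Use uniform initial beliefs and the data (7). Then $\boldsymbol\lambda_{k,1}=\boldsymbol n_1$, and

$$
\boldsymbol\lambda_{k,i}-\boldsymbol\lambda_{k,i-1}=P(I+\epsilon Q)^{i-2}x+\boldsymbol n_i,\qquad i\ge2.
$$

The KL divergence between the infinite streams generated by $x$ and by $x+\sqrt\epsilon(e_1-e_2)$ is therefore

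$$
K_\epsilon=\frac\epsilon2\sum_{i\ge0}\big\|P(I+\epsilon Q)^i(e_1-e_2)\big\|^2.
$$

Since $Q$ is irreducible, its eigenvalues on $\mathbb 1^\perp$ have negative real parts. In a suitable fixed norm on this space, $I+\epsilon Q$ contracts by a factor $1-c_0\epsilon$ for small $\epsilon$, with $c_0>0$. Hence $K_\epsilon$ is bounded as $\epsilon\to0$.

By the Bretagnolle–Huber inequality [18], the two error probabilities of any test between these networks sum to at least $\frac12e^{-K_\epsilon}$. The influence vectors are at distance $\sqrt{2\epsilon}$. Applying the inequality to the test that picks the vector nearer to the estimate proves the theorem. ■
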